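# Neighbors versus Steps: A Threshold for Chaos in Local Diffusion Samplers with Bounded Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean-field chaos diffusion models (Park, Kim and Alaa, 2024) generate an $N$-point cloud by letting each point interact with the points within a radius $R$. Their guarantees concern one target shape, whereas a dataset is a distribution over shapes. We determine when a local sampler can produce a random shape at all.

We study Euler samplers in $\mathbb R^d$ with a Gaussian start, no branching, $S$ steps of comparable size over a fixed horizon, and an arbitrary uniformly bounded local drift. Let $k=NR^d$ measure the number of neighbors, with $1\le k\le N^\gamma$ and $\gamma<1/(d+2)$. If $S\ge Ck\log(2k)$, or if time is continuous, the generated shape is asymptotically non-random for every drift. If $\log^2N\ll S\ll k/\log N$, suitable drifts generate, in the weak limit, any prescribed distribution over the shapes that independent particles can reach. In this range of $k$, the threshold is therefore $S\approx k$ up to logarithms, and refining the time grid destroys diversity.

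## 1. Introduction

A large point cloud carries two kinds of randomness: the choice of a shape, and the placement of points on that shape. Park et al. (2024) scale diffusion models to large clouds by means of *propagation of chaos* (**PoC**), under which the particles become independent as $N\to\infty$. This describes the second kind of randomness and excludes the first, since a chaotic system has a deterministic empirical measure. A model of many shapes must break PoC.

Park et al. obtain PoC from a Lipschitz assumption on the network, so one might hope to recover diversity by dropping that assumption. The network also has a second restriction: its interaction is truncated to a ball. In their implementation, the radius is tuned to between three and ten neighbors, and the sampler takes 300 steps.

We ask how far the single-shape theory can be extended if the ball is kept and all regularity is dropped. The answer depends on how the number $k$ of neighbors compares with the number $S$ of steps. For the bounded-drift samplers of Definition 2.1, with $1\le k\le N^\gamma$ and $\gamma<1/(d+2)$, we prove two results.

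- **Forced Chaos.** If $S\ge Ck\log(2k)$, every measurable drift produces an asymptotically non-random shape. This includes the continuous-time limit (Section 3).
- **Breaking Chaos.** If $\log^2N\ll S\ll k/\log N$, every distribution over reachable shapes is the weak limit of a local sampler (Section 4).

Section 6 gives a two-shape example in the first regime, with $k\to\infty$, where the denoising loss vanishes and the sampler generates neither shape. All proofs are in the Appendix.

## 2. Local Mean-field Diffusion Models

### 2.1 Local Samplers

Fix $d\ge1$, $T,\beta>0$ and $\Lambda\ge1$. Let $h_0,\dots,h_{S-1}$ be step sizes with sum $T$ and minimum $h$, and assume $h_n\le\Lambda h$. Then $h\asymp1/S$. Write $t_n=\sum_{j<n}h_j$.

**Definition 2.1 (Local sampler).** A local sampler of radius $R$ starts from $N$ independent standard Gaussian points in $\mathbb R^d$ and iterates

$$
X^i_{n+1}=X^i_n+h_n\,b_n(X^i_n,\xi^i_n)+\sqrt{h_n}\,Z^i_n. \tag{1}
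$$

The $Z^i_n$ are independent standard Gaussians, and $\xi^i_n$ is the unordered configuration of the other particles. The drift $b_n(y,\xi)$ is any measurable function with $|b_n|\le\beta$ that depends on $\xi$ only through its points in the closed ball $B(y,R)$. We write

$$
k=NR^d,\qquad \hat\mu_n=\frac1N\sum_i\delta_{X^i_n}.
$$

The radius, the steps and the drifts may all depend on $N$.

**Relation to Score-based Models.** Suppose the data lie in a fixed ball and sampling stops at a fixed positive noise level. By Tweedie's formula, the exact score of each particle is a scalar multiple of its position plus a bounded term. Take any network of this form whose bounded term is local. In the variance-preserving Euler scheme, a deterministic rescaling of space at each step removes the linear term. The result is (1), with parameters changed by bounded factors. The particle branching of Park et al. is not part of our model.

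### 2.2 Shapes

Let $\mathcal M$ be the weak closure of the set of time-$T$ laws of

$$
dX_t=v(t,X_t)\,dt+dB_t,\qquad X_0\sim\mathcal N(0,I_d), \tag{2}
$$

where $v$ is Lipschitz and $|v|\le\beta$. We call its elements *reachable shapes*. Each can be generated by independent particles under the same drift bound.

> **Q.** *For which distributions $\mathsf P$ on $\mathcal M$ can the output $\hat\mu_S$ of a local sampler converge in law to $\mathsf P$?*

## 3. Forced Chaos with Many Steps

Put $\varepsilon=N^{-1/(d+2)}$. Let $u_n$ be the histogram density of $\hat\mu_n$ on the cells of the grid $\varepsilon\mathbb Z^d$.

**Theorem 3.1 (Forced chaos).** There are constants $C,c>0$, depending only on $d,T,\beta,\Lambda$, such that every local sampler with $N\ge2$ and $1\le k\le S$ satisfies

$$
\mathbb E\,\|u_S-\mathbb Eu_S\|_{L^1}\le C\exp\!\big(CSe^{-cS/k}\big)\,\frac{k\log^dN}{N^{1/(d+2)}}. \tag{3}
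$$

The exponential factor is bounded when $S\ge C_0k\log(2k)$, for a suitable constant $C_0$. Without this factor, (3) also holds at time $T$ for the continuous-time version of (1), with any measurable local drift bounded by $\beta$.

**Corollary 3.2 (One shape).** Let $1\le k\le N^\gamma$ with $\gamma<1/(d+2)$. Suppose that $S\ge C_0k\log(2k)$ or that time is continuous. Then every limit in law of $\hat\mu_S$ is non-random. For any fixed distinct $\mu_1,\dots,\mu_m$, the law of the cloud is at total variation distance at least $1-1/m-o(1)$ from $\frac1m\sum_\theta\mu_\theta^{\otimes N}$.

**Origin of the Threshold.** From $k$ neighbors, a particle can estimate the local density to accuracy about $k^{-1/2}$. Its mean drift is therefore $O(\sqrt k)$-Lipschitz in that density, however irregular the network is. The sampler then behaves like an explicit scheme for a viscous conservation law with wave speed $\sqrt k$. Such a scheme is nearly monotone, and hence nearly contractive in $L^1$, when $kh\ll1$. A direct Grönwall argument would lose a factor $e^{Ck}$, whereas (3) loses only $k$.

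## 4. Breaking Chaos with Few Steps

**Theorem 4.1 (Arbitrary mixtures).** Suppose that, as $N\to\infty$,

$$
\frac{S}{\log^2N}\to\infty,\qquad S\le N^{1/(d+2)},\qquad \frac{k}{S\log N}\to\infty.
$$

For any admissible step sizes and any probability measure $\mathsf P$ on $\mathcal M$, there are local drifts bounded by $\beta$ for which $\hat\mu_S$ converges in law to $\mathsf P$.

**Communication through the Density.** In one step, a bounded drift can write a ripple of height and width $\sqrt h$ into the density. When $kh\gg\log N$, every particle can read this ripple by counting its neighbors. The construction uses this channel in three stages.

1. A small region generates a Gaussian fluctuation and amplifies it until nearby particles agree on a random label.
2. The label spreads through space. It is rewritten into the density at every step, since particles have no memory.
3. Each particle follows the drift of the shape that its label selects.

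The drifts are designed by hand, and we do not claim that training finds them. For $\log^4N\le k\le N^\gamma$ with $\gamma<1/(d+2)$, the two theorems answer **Q** as follows.

| Number of steps | Attainable distributions on $\mathcal M$ |
|---|---|
| $\log^2N\ll S\ll k/\log N$ | All |
| $S\ge C_0k\log(2k)$, or continuous time | Point masses only |

## 5. Related Works

**Local Denoisers.** Kamb and Ganguli (2024) analyze local score models for images. Hu et al. (2025) and Liu et al. (2026) study when local denoising fails along a given noising path. The latter connect this failure to the symmetry breaking studied by Raya and Ambrogioni (2023). In these works, locality refers to a fixed lattice. Here neighborhoods move with the particles, and the lower bound covers every bounded local drift, whether or not it approximates a score.

**Short-range Particle Systems.** The theory of moderate interaction (Oelschläger, 1985; Olivera et al., 2020; Belomestny and Morozova, 2026) proves PoC for drifts built in a prescribed way from a kernel or histogram estimate. Theorem 3.1 is uniform over all bounded measurable functions of a polynomially growing neighborhood. We know of no earlier threshold for PoC in terms of the number of time steps.

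**Borrowed Techniques.** Deriving local equilibrium from entropy production is the method of Guo, Papanicolaou and Varadhan (1988). Lemma A.5 is a discrete form of the time-reversal argument of Föllmer (1985). The $L^1$ stability of monotone schemes is classical (Crandall and Majda, 1980). Marahrens et al. (2024) obtain hydrodynamic rates from consistency and stability for attractive lattice processes. Our particle systems need not be attractive.

## 6. Example: Vanishing Loss and Neither Shape

Draw a uniform sign $\Theta$, and run (1) with every drift equal to $\beta\Theta\mathbf e$, where $\mathbf e$ is the first coordinate vector. Call this the data process, and let $P_N$ be its final law. It is an equal mixture of two product measures. The per-particle denoising loss of a local drift is

$$
\mathcal J(b)=\sum_n h_n\,\mathbb E_{\rm data}\big|b_n(X^1_n,\xi^1_n)-\beta\Theta\mathbf e\big|^2.
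$$

**Proposition 6.1.** Suppose that $k\to\infty$, $k\le N^\gamma$ with $\gamma<1/(d+2)$, and $S\ge C_0k\log(2k)$. There are local drifts with $\mathcal J(b)\to0$ whose output laws $\nu_N$ satisfy

$$
\liminf_{N\to\infty}\frac1N\,\mathrm{KL}(\nu_N\|P_N)>0.
$$

Thus the normalized entropy used by Park et al. is not controlled by the $L^2$ denoising loss once the data contain two shapes. Score matching is known to be insensitive to mixture weights (Wenliang and Kanagawa, 2020). Wrong weights would cost only $O(1)$ in entropy here, whereas the failure above costs order $N$.

## 7. Conclusion

For local samplers with bounded drift and $\log^4N\le k\le N^\gamma$, $\gamma<1/(d+2)$, the ability to generate more than one shape is lost near $S=k$. Well above this point the single-shape theory cannot be extended, and well below it (for $S\gg\log^2N$) every mixture of reachable shapes is possible. The logarithmic window and the threshold for larger neighborhoods remain open.

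## A. Appendix

### A.1 Notations

Unless stated otherwise, $C$ and $c$ depend only on $d,T,\beta,\Lambda$. The density of $\mathcal N(0,sI_d)$ is $g_s$. Whenever indices $j<n$ are given, we write $s=t_n-t_j$, so $s\ge h$. For a cube $Q$, the concentric cube with triple side is $3Q$. The bounded-Lipschitz distance is $d_{\rm BL}$.

### A.2 Standard Facts and Lemmas

The mean value theorem gives, for $|b|\le\beta$ and every multi-index $\alpha$,

$$
\big|\partial^\alpha[g_s(z-h_jb)-g_s(z)]\big|\le C_\alpha\,h\,s^{-(1+|\alpha|)/2}g_{2s}(z). \tag{4}
$$

We use three known facts.

**(F1) Log-Sobolev inequality.** On a cube of side $\varepsilon$ in any dimension, a smooth probability density $p$ satisfies $\mathrm{KL}(p\|\mathrm{uniform})\le C\varepsilon^2\int|\nabla p|^2/p$, with $C$ absolute.

**(F2) Marton's coupling** (Marton, 1996; Samson, 2000, Theorem 1). Let $P$ be a product measure and $P'$ any probability measure on the same finite product. There is a coupling $Y\sim P$, $Y'\sim P'$ with
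$$\mathbb E\sum_i\mathbb P(Y_i\ne Y_i'\mid Y)^2\le2\,\mathrm{KL}(P'\|P).$$

**(F3) Poisson comparison.** Consider Poisson processes on a ball $B$ of radius $R$, with intensities $Nw(\cdot)$ and $Nr$, where $r>0$ is constant. Their Hellinger affinity is $\exp(-\frac N2\int_B(\sqrt w-\sqrt r)^2)$. Their total variation distance is therefore at most $C\sqrt{k/r}\,\sup_B|w-r|$.

**Lemma A.1 (Grönwall).** Suppose $0\le a_n\le r+K\sum_{j=n_0}^{n-1}hs^{-1/2}a_j$ for $n_0\le n\le n_1$. Then $a_n\le2r\exp(4\pi K^2(t_n-t_{n_0}))$.

*Proof.* Use induction and $\sum_jhs^{-1/2}e^{-\lambda s}\le\sqrt{\pi/\lambda}$, with $\lambda=4\pi K^2$. ∎

A *controlled walk* is a single particle that starts from $g_1$ and follows (1) with any adapted drift bounded by $\beta$. Each particle of a local sampler is a controlled walk.

**Lemma A.2 (Density bounds).** There is a constant $M\ge1$ such that the following hold.

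1. The density $p_n$ of any controlled walk satisfies $p_n\le Cg_{1+2t_n}\le Mg_{1+2T}$.
2. If the drift depends only on the step, the position and independent random marks, then $p_n(x)\ge g_{1+t_n}(x)e^{-C(1+|x|)}$.
3. If the drift depends only on the step and the position, the linear evolution of densities between any two steps has norm at most $C$ on $L^\infty$.

*Proof.* Telescoping gives

$$
p_n(x)=g_{1+t_n}(x)+\sum_{j<n}\mathbb E\big[g_s(x-X_j-h_jb_j)-g_s(x-X_j)\big].
$$

By (4), the $j$-th term is at most $Chs^{-1/2}g_{2s}*p_j$ in absolute value. Applying Lemma A.1 to $\sup p_n/g_{1+2t_n}$ proves part 1. The same argument with the supremum norm proves part 3.

For part 2, condition on the marks. The ratio $p_n(x)/g_{1+t_n}(x)$ is the mean of

$$
\exp\sum_{j<n}\Big(b_j\cdot(X_{j+1}-X_j)-\tfrac12h_j|b_j|^2\Big)
$$

under the driftless walk conditioned on $X_n=x$. Under this law, the $j$-th increment has conditional mean $h_j(x-X_j)/s$, and $\mathbb E|x-X_j|\le C(1+|x|)\sqrt s$. Jensen's inequality finishes the proof. ∎

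### A.3 The Deterministic Scheme and Its Stability

Let $\Pi^r$ be a Poisson process of constant intensity $N\min(r_+,M)$. For $j<n$, define

$$
\begin{aligned}
H_{n,j}(x;y,\xi)&=g_s\big(x-y-h_jb_j(y,\xi)\big)-g_s(x-y),\\
F_{n,j}(x;y,r)&=r\,\mathbb EH_{n,j}(x;y,\Pi^r),\\
\mathcal D_{n,j}[w](x)&=\int F_{n,j}(x;y,w(y))\,dy.
\end{aligned}
$$

By (F3) on $[0,M]$, and by linearity on either side of that interval,

$$
|F_{n,j}(x;y,r)-F_{n,j}(x;y,r')|\le C\sqrt k\,|r-r'|\sup_\xi|H_{n,j}(x;y,\xi)|. \tag{5}
$$

Together with (4), this gives

$$
\|\mathcal D_{n,j}[w]-\mathcal D_{n,j}[w']\|_1\le C\sqrt k\,hs^{-1/2}\|w-w'\|_1. \tag{6}
$$

The deterministic scheme is $\Phi_jw=g_{h_j}*w+\mathcal D_{j+1,j}[w]$. Its iterates from step $n_0$ satisfy

$$
w_n=g_{t_n-t_{n_0}}*w_{n_0}+\sum_{j=n_0}^{n-1}\mathcal D_{n,j}[w_j]. \tag{7}
$$

**Lemma A.3 (Stability).** If $1\le k\le S$, then $\Phi_j$ is Lipschitz on $L^1$ with constant $1+Ce^{-cS/k}$.

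*Proof.* Write $\Phi_jw-\Phi_jw'=\int K(\cdot,y)(w-w')(y)\,dy$. Here $K(x,y)$ is $g_{h_j}(x-y)$ plus the difference quotient of $F_{j+1,j}(x;y,\cdot)$ between $w(y)$ and $w'(y)$. Since $\int K(x,y)\,dx=1$, the Lipschitz constant is at most $1+2\sup_y\int K(x,y)_-\,dx$.

Put $z=x-y$. From (5) and the explicit ratio of Gaussian densities,

$$
|K-g_{h_j}(z)|\le C\sqrt k\,g_{h_j}(z)\big(e^{\beta|z|+\beta^2h_j/2}-1\big).
$$

From (5) and (4), we also have $K_-\le C\sqrt{kh}\,g_{2h_j}(z)$.

If $kh$ is below a small constant, the first bound gives $K\ge0$ for $|z|\le c/\sqrt k$. The second then gives $\int K_-\le Ce^{-c/(kh)}$. Otherwise $S/k$ is bounded, and $\int K_-\le C\sqrt{kh}\le C$ suffices. ∎

### A.4 Local Equilibrium

Theorem 3.1 is trivial if $k\varepsilon>1$. We therefore assume $k\varepsilon\le1$, which implies $R\le\varepsilon$. Note that $N\varepsilon^d=\varepsilon^{-2}$, and put $\mathcal L=\log^dN$. Define

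$$
D_{n,j}=\frac1N\sum_iH_{n,j}(\cdot\,;X^i_j,\xi^i_j),\qquad \tilde u_n=g_{1+t_n}+\sum_{j<n}D_{n,j}.
$$

By (4), $\|\tilde u_n\|_1\le C$. By the semigroup property, $\tilde u$ satisfies (7) with $D_{n,j}$ in place of $\mathcal D_{n,j}[w_j]$.

**Lemma A.4 (Histogram estimates).** For all $n$ and all $|z|\le\sqrt d\,\varepsilon$,

$$
\mathbb E\|u_n-\tilde u_n\|_1+\mathbb E\|u_n(\cdot+z)-u_n\|_1+\mathbb E\|(u_n-M)_+\|_1\le C\varepsilon\log N.
$$

Moreover, $\mathbb E[u_n(x)+u_n(x)^2]\le Ce^{-c|x|^2}$.

*Proof.* For a grid cell $Q$, put $p_Q=M\int_Qg_{1+2T}$. Then $p_Q\le M\varepsilon^d$ and $\sum_Q\sqrt{p_Q/N}\le C\varepsilon$.

Take functions $V_0,\dots,V_n$ with values in $[0,1]$ and $V_n=1_Q$. Set

$$
a^i_j=(g_{h_j}*V_{j+1})\big(X^i_j+h_jb_j(X^i_j,\xi^i_j)\big)-V_j(X^i_j),
$$

$$
\mathcal E=\hat\mu_n(Q)-\mathbb EV_0(X^1_0)-\frac1N\sum_i\sum_{j<n}a^i_j.
$$

Then $N\mathcal E$ is the sum of the variables $V_j(X^i_j)$, each centered given the previous steps. These terms are orthogonal, because the particles receive independent noise. For fixed $i$, their variances sum to

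$$
\mathbb EV_n(X^i_n)^2-(\mathbb EV_0(X^i_0))^2+\sum_{j<n}\mathbb E\big[V_j(X^i_j)^2-(V_j(X^i_j)+a^i_j)^2\big].
$$

Hence

$$
N\,\mathbb E\mathcal E^2\le p_Q+2\sum_{j<n}\mathbb E|a^1_j|. \tag{8}
$$

First take $V_j=g_{t_n-t_j}*1_Q$. Then $\mathcal E=\int_Q(u_n-\tilde u_n)$. By (4) and Lemma A.2, the right side of (8) is at most $Cp_Q$. So $u_n$ is within $C\varepsilon$, in expected $L^1$ norm, of the cellwise average of $\tilde u_n$. Also, (4) gives

$$
\|\tilde u_n(\cdot+z)-\tilde u_n\|_1\le C\varepsilon+C\sum_{j<n}h\min(s^{-1/2},\varepsilon/s)\le C\varepsilon\log N.
$$

This also bounds the distance from $\tilde u_n$ to its cellwise average, so the first two estimates follow.

Next take $V_j(x)=\max_{|b|\le\beta}(g_{h_j}*V_{j+1})(x+h_jb)$. Then $\mathbb EV_0(X_0^1)$ is the probability that a certain controlled walk ends in $Q$, so it is at most $p_Q$. Now $a^i_j\le0$, and $\mathbb E\mathcal E=0$ gives $\sum_j\mathbb E|a^1_j|\le p_Q$. Thus $\hat\mu_n(Q)\le p_Q+\mathcal E$ with $\mathbb E\mathcal E^2\le3p_Q/N$. The remaining estimates follow. ∎

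Let $\varrho_n$ be the joint density of $\mathbf X_n=(X^1_n,\dots,X^N_n)$, and put $I_n=\mathbb E|\nabla\log\varrho_n(\mathbf X_n)|^2$.

**Lemma A.5 (Entropy production).** $\sum_{n\le S}hI_n\le CN$.

*Proof.* Write $\mathsf h$ for differential entropy. Put $\mathbf D=\mathbf X_{n+1}-\mathbf X_n$ and $\mathbf m=\mathbb E[\mathbf D\mid\mathbf X_{n+1}]$. Tweedie's formula gives $\mathbf m=h_n(\bar{\mathbf b}-\nabla\log\varrho_{n+1})$, where $|\bar{\mathbf b}|^2\le N\beta^2$. Therefore

$$
\mathbb E|\mathbf m|^2\ge h_n^2\big(\tfrac12I_{n+1}-N\beta^2\big),\qquad \mathbb E|\mathbf D|^2\le Ndh_n+N\beta^2h_n^2.
$$

We have $\mathsf h(\mathbf X_{n+1}\mid\mathbf X_n)=\frac{Nd}2\log(2\pi eh_n)$. Comparison with a Gaussian of covariance $h_nI$ gives

$$
\mathsf h(\mathbf X_n\mid\mathbf X_{n+1})\le\frac{Nd}2\log(2\pi h_n)+\frac{\mathbb E|\mathbf D|^2-\mathbb E|\mathbf m|^2}{2h_n}.
$$

Subtracting yields $\mathsf h(\mathbf X_{n+1})-\mathsf h(\mathbf X_n)\ge h_n(I_{n+1}/4-N\beta^2)$. Sum over $n$. We have $I_0=Nd$ and $\mathsf h(\mathbf X_0)\ge0$, while the second moments give $\mathsf h(\mathbf X_S)\le CN$. ∎

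**Proposition A.6 (Consistency).** If $s=t_n-t_j\ge\varepsilon^2$, then

$$
\mathbb E\|D_{n,j}-\mathcal D_{n,j}[\tilde u_j]\|_1\le Chs^{-1/2}\sqrt k\,\varepsilon\big(\mathcal L+\sqrt{I_j/N}\big).
$$

For every $s$, the left side is at most $Chs^{-1/2}$.

*Proof.* The last claim follows from (4) and $\|\tilde u_j\|_1\le C$. For the first, write $u=u_j$ and let $\Xi$ be the unordered cloud at step $j$. Given $u$, let $\Pi$ be a Poisson process of intensity $Nu$.

*Step 1: relative entropy.* Apply (F1) on each product of $N$ grid cells. Given the cell of every particle, the positions have mean relative entropy at most $C\varepsilon^2I_j$ with respect to independent uniform positions.

Forget the labels, and average over assignments with the same cell counts $(n_Q)$. Neither operation increases relative entropy. The reference law becomes that of $\Pi$ conditioned on having the counts $(n_Q)$. Removing this conditioning adds

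$$
-\sum_Q\log\mathbb P\big(\mathrm{Poisson}(n_Q)=n_Q\big)\le C\sum_Q\log(1+n_Q).
$$

The expected number of occupied cells is at most $\sum_Q\min(1,Np_Q)\le C\varepsilon^{-d}\log^{d/2}N$. Hence

$$
\mathcal K:=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\Xi\mid u)\,\big\|\,\mathrm{Law}(\Pi\mid u)\big)\le CN\varepsilon^2(I_j/N+\mathcal L^2).
$$

*Step 2: coupling.* Partition space into cubic tiles $E$ of side $R$. Given $u$, the restrictions of $\Pi$ to the tiles are independent. Lemma A.4 gives

$$
\mathbb E\,\Pi(E)^2\le N\int_E\mathbb E(u+ku^2)\le CNk\int_Ee^{-c|y|^2}dy. \tag{9}
$$

Couple $\Pi$ and $\Xi$ by (F2), conditionally on $u$. Call a point of either configuration *bad* if the configurations differ on its tile or an adjacent one. The other points belong to both configurations and have the same $R$-neighborhood in both.

By Cauchy–Schwarz and (9), the expected number of bad points of $\Pi$ is at most

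$$
\sum_E\mathbb E\big[\Pi(3E)\,\mathbb P(\Pi|_E\ne\Xi|_E\mid\Pi,u)\big]\le C\sqrt{Nk\,\mathcal K}.
$$

The expected number for $\Xi$ is the same, since both configurations have expected size $N$. Let $D^\Pi$ be defined like $D_{n,j}$, with $\Pi$ in place of $\Xi$. By (4), $\mathbb E\|D_{n,j}-D^\Pi\|_1\le Chs^{-1/2}\sqrt{k\mathcal K/N}$, which is within the claimed bound.

*Step 3: Poisson fluctuations.* The contribution of a tile $E$ to $D^\Pi(x)$ depends only on $\Pi|_{3E}$. Since $s\ge R^2$, its absolute value is at most

$$
CN^{-1}\Pi(E)\,hs^{-1/2}\inf_{y\in E}g_{4s}(x-y).
$$

Finite-range dependence and (9) give

$$
\mathbb E\,\mathrm{Var}(D^\Pi(x)\mid u)\le Ch^2s^{-1}\frac{k}{Ns^{d/2}}e^{-c|x|^2}.
$$

Thus $\mathbb E\|D^\Pi-\mathbb E[D^\Pi\mid u]\|_1\le Chs^{-1/2}\sqrt k\,\varepsilon$.

*Step 4: the mean.* The Mecke formula gives

$$
\mathbb E[D^\Pi(x)\mid u]=\int u(y)\,\mathbb E[H_{n,j}(x;y,\Pi)\mid u]\,dy.
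$$

Let $\mathrm{tv}(y)$ be the total variation distance between $\Pi$ and $\Pi^{u(y)}$ on $B(y,R)$. Then

$$
u(y)\,\mathrm{tv}(y)\le C\sqrt k\Big((u(y)-M)_++\sum_{z\in\{-\varepsilon,0,\varepsilon\}^d}|u(y+z)-u(y)|\Big).
$$

For $u(y)\le2M$ this follows from (F3) and $R\le\varepsilon$. For $u(y)>2M$ it follows from $u(y)\le2(u(y)-M)_+$. Lemma A.4 now gives

$$
\mathbb E\big\|\mathbb E[D^\Pi\mid u]-\mathcal D_{n,j}[u]\big\|_1\le Chs^{-1/2}\sqrt k\,\varepsilon\log N.
$$

By (6) and Lemma A.4, replacing $u$ by $\tilde u_j$ has the same cost. ∎

### A.5 Proofs of Theorem 3.1 and Corollary 3.2

**Discrete time.** Split the steps into at most $2k$ consecutive blocks of at most $\lceil S/k\rceil$ steps. Each block lasts a time at most $C/k$.

On a block $\mathsf B$ beginning at $n_0$, run the deterministic scheme from $w_{n_0}=\tilde u_{n_0}$. Put $a_n=\mathbb E\|\tilde u_n-w_n\|_1$. Equations (6) and (7) and Proposition A.6 give

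$$
a_n\le r_{\mathsf B}+C\sqrt k\sum_{j=n_0}^{n-1}hs^{-1/2}a_j,\qquad r_{\mathsf B}=C\varepsilon\mathcal L+C\varepsilon\Big(k\log N\sum_{j\in\mathsf B}\frac{hI_j}N\Big)^{1/2}.
$$

Here the terms with $s<\varepsilon^2$ contribute at most $C\varepsilon$. For the others we used $\sum_jhs^{-1/2}\le C/\sqrt k$, Cauchy–Schwarz, and $\sum_{j:s\ge\varepsilon^2}h/s\le C\log N$.

Lemma A.1 gives $a_n\le Cr_{\mathsf B}$ throughout the block. Lemma A.5 and Cauchy–Schwarz give $\sum_{\mathsf B}r_{\mathsf B}\le Ck\varepsilon\mathcal L$.

Let $\rho=\Phi_{S-1}\cdots\Phi_0g_1$, which is deterministic. Telescope over the blocks, and propagate each block's error to step $S$ by Lemma A.3. This gives

$$
\mathbb E\|\tilde u_S-\rho\|_1\le C(1+Ce^{-cS/k})^S\,k\varepsilon\mathcal L.
$$

Lemma A.4 replaces $\tilde u_S$ by $u_S$. Since $\|\mathbb Eu_S-\rho\|_1\le\mathbb E\|u_S-\rho\|_1$, (3) follows. Finally, $Se^{-cS/k}\le Cke^{-cS/(2k)}$, which is bounded when $S\ge C_0k\log(2k)$.

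**Continuous time.** Fix $N$ and a drift $b(t,\cdot)$. Take equal steps, and let $b_n$ be the time average of $b$ over $[t_n,t_{n+1}]$. These drifts are local and bounded by $\beta$.

Under driftless Brownian motion, the Euler drift converges to the true drift in $L^2(dt\otimes\mathbb P)$ as $S\to\infty$. This is clear for bounded continuous drifts. It extends to bounded measurable drifts by approximation, because every time marginal is dominated by a multiple of $g_{1+T}^{\otimes N}$.

The Girsanov densities therefore converge in probability, and hence in $L^1$. So the final laws converge in total variation, and (3) passes to the limit. ∎

**Corollary 3.2.** We have $d_{\rm BL}(\hat\mu_S,\mathbb Eu_S)\le\sqrt d\,\varepsilon+\|u_S-\mathbb Eu_S\|_1$, which tends to zero in probability. This proves the first claim.

For the second, consider the event that the empirical measure is within $r$ of $\mathbb Eu_S$, where $r$ is a quarter of the least distance between the $\mu_\theta$. Its probability tends to one under the sampler. By the law of large numbers, it is at most $1/m+o(1)$ under the mixture. ∎

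### A.6 Choosing a Label

We now work under the assumptions of Theorem 4.1, with $N$ large. By shrinking $R$, we may also assume $k\le S\log^2N$. Put

$$
\ell=\sqrt h,\qquad \Delta=\sqrt{\frac{\log N}k},\qquad \lambda=\sqrt{\ell\Delta},\qquad \zeta=(N\ell^d)^{-1/2}.
$$

The assumptions imply

$$
\frac{c\ell}{\sqrt{\log N}}\le\Delta\ll\lambda\ll\ell\ll\frac1{\log N},\qquad R+\zeta\ell^{-d/2}\le N^{-c}\ell. \tag{10}
$$

**Readings.** Let $\kappa$ be the uniform density on $B(0,R)$. The *reading* of particle $i$ is its normalized neighbor count,

$$
r^i_n=\frac1N\sum_{l\ne i}\kappa(X^i_n-X^l_n).
$$

Suppose the particles are independent, possibly after conditioning, with average density $f\le C$. Condition on $X^i_n$, apply Bernstein's inequality, and take a union bound over $i$. With probability at least $1-N^{-2}$,

$$
\max_i|r^i_n-\kappa*f(X^i_n)|\le C\Delta. \tag{11}
$$

**Marks.** For now, give each particle a fresh uniform mark $U^i_n\in[0,1]$ at each step, visible to its neighbors. Section A.8 removes the marks. Let $\mathcal G_n$ be generated by the positions and marks up to step $n$. Given $\mathcal G_{n-1}$, the particles at step $n$ are independent. Let $f_n$ be their average conditional density, with $f_0=g_1$.

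**The baseline.** Let $Q_0$ be the cube of side $\ell(\log N)^{-1/d}$ centered at the origin. For $1\le j\le\log_2N$, let $Q_j$ and $Q_j^+$ be the cubes of sides $\ell$ and $2\ell$ centered at $3j\ell\mathbf e$. All these cubes lie in the unit ball.

At step $j$, a particle in $Q_j$ may *fire*, meaning that it takes the drift $\beta\mathbf e$. Every other particle has drift zero. Let $\bar f_n$ be the density of a single walk that fires with probability $1/2$ whenever it may. By Lemma A.2, $\bar f_n\le C$ everywhere, and $\bar f_n\ge c$ on the unit ball.

**Proposition A.7 (A common random number).** There are firing rules, a deterministic step $1\le J\le\log_2N$, and a deterministic set $L_J$ with the following properties. The set $L_J$ lies in one cell of the grid $\ell\mathbb Z^d$ and in the unit ball, and $|L_J|\ge c\ell^d$. For a $\mathcal G_0$-measurable variable $\Gamma$ converging in law to $\mathcal N(0,1)$:

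1. $\|f_J-\bar f_J\|_\infty/\ell\to0$ in probability.
2. At step $J$, each particle in $L_J$ can estimate $\Gamma$ from its position and reading, and the largest error tends to zero in probability.

*Proof.* Write $\chi^i_j$ for the firing indicator. In this proof, put

$$
H_{n,j}(x,y)=1_{Q_j}(y)\big[g_s(x-y-\beta h_j\mathbf e)-g_s(x-y)\big].
$$

*Step 1: the rules.* Partition $Q_0$ into equal cubes with diameter between $R/2$ and $R$. At step $0$, all particles in one such cube fire if the sum of their marks has fractional part below $1/2$. This gives one independent fair coin per occupied cube. Let

$$
W=\sum_{i:X^i_0\in Q_0}(\chi^i_0-\tfrac12),\qquad \sigma^2=\mathrm{Var}\,W,\qquad \Gamma=W/\sigma.
$$

The number of small cubes tends to infinity. Their counts have means of order $k$, and with probability tending to one they all lie within a factor $1+o(1)$ of their means. Lindeberg's theorem, conditional on the positions, gives $\Gamma\Rightarrow\mathcal N(0,1)$.

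Also $\sigma^2\asymp kN\ell^d/\log N$. Therefore

$$
\lambda_1:=\frac\sigma N\ell^{1-d}\asymp\frac{\zeta\ell}\Delta,\qquad \omega:=(\log N)^{-1/d}+\frac\zeta{\lambda_1}\to0.
$$

At steps $1\le j<J$, a particle in $Q_j$ fires if $U^i_j<q^i_j$, where

$$
q^i_j=\frac12+\frac G\ell\big(r^i_j-\kappa*\bar f_j(X^i_j)\big).
$$

The constant gain $G$ and the step $J$ are chosen next.

*Step 2: the linear signal.* Define the positive operators $\mathcal A_jw=\frac12w+\frac G\ell\bar f_j\,(\kappa*w)$ and the deterministic functions

$$
\psi_n=\frac\sigma NH_{n,0}(\cdot,0)+\sum_{1\le j<n}\int H_{n,j}(\cdot,y)\,\mathcal A_j\psi_j(y)\,dy.
$$

For $x\in Q_n^+$ and $y\in Q_j$ with $j<n$, we have $x_1-y_1\ge3\ell/2$. Hence $H_{n,j}(x,y)\ge0$, and $H_{n,n-1}(x,y)\ge c\ell^{1-d}$. Inductively,

$$
\inf_{Q_1^+}\psi_1\ge c\lambda_1,\qquad \inf_{Q_n^+}\psi_n\ge cG\inf_{Q_{n-1}^+}\psi_{n-1}.
$$

Fix $G$ with $cG\ge2$, so that $\psi_n\ge c2^n\lambda_1$ on $Q_n^+$. Let $J$ be the first $n$ with $\sup_{Q_n^+}\psi_n\ge\lambda$. Since $\lambda_1\ge N^{-1/2}$, we have $J\le\log_2N$.

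For every $x$,

$$
\sum_{1\le j<n}\int\big(|H_{n,j}(x,y)|+\ell|\nabla_xH_{n,j}(x,y)|\big)\,dy\le C\ell. \tag{12}
$$

To see this, put $p=n-j$ and $z=x_1/\ell-3n$. By (4), the gradient term is at most $C\ell p^{-3/2}$, and the other term is at most $C\ell p^{-1}e^{-c(z+3p)^2/p}$. The terms with $|z+3p|\ge p$ are bounded by a geometric series. The remaining ones have $|z|/4\le p\le|z|/2$, so their sum is also $O(\ell)$.

For $j<J$ we have $0\le\mathcal A_j\psi_j\le C\lambda/\ell$ on $Q_j$. Since $\lambda_1\ll\lambda$, (12) yields $\|\nabla\psi_J\|_\infty\le C\lambda/\ell$. We can therefore choose $L_J$ inside one grid cell, with $|L_J|\ge c\ell^d$, so that its $R$-neighborhood lies in $Q_J^+\cap\{\psi_J\ge\lambda/2\}$.

*Step 3: the noise.* Iterating the one-step formula for $f_n$ gives

$$
f_n=g_{1+t_n}+\sum_{j<n}\Big[\frac1N\sum_i\chi^i_jH_{n,j}(\cdot,X^i_j)+g_s*(\hat\mu_j-f_j)\Big].
$$

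Similarly, $\bar f_n=g_{1+t_n}+\frac12\sum_{j<n}\int H_{n,j}(\cdot,y)\bar f_j(y)\,dy$. So $w_n=f_n-\bar f_n$ satisfies

$$
w_n=\Gamma\frac\sigma NH_{n,0}(\cdot,0)+\sum_{1\le j<n}\int H_{n,j}(\cdot,y)\Big[\mathcal A_jw_j+\frac G\ell w_j\,(\kappa*w_j)\Big](y)\,dy+\eta_n. \tag{13}
$$

Abbreviate $H=H_{n,j}(x,\cdot)$. The remainder $\eta_n(x)$ is the sum of four kinds of terms:

- **(i)** for $j=0$: $\ \frac1N\sum_{i:X^i_0\in Q_0}(\chi^i_0-\frac12)\,[H(X^i_0)-H(0)]$;
- **(ii)** for $j\ge0$: the integral of $g_s(x-\cdot)+\big(\frac12-1_{j\ge1}\frac G\ell\kappa*\bar f_j\big)H$ against $\hat\mu_j-f_j$;
- **(iii)** for $j\ge1$: $\ \frac1N\sum_i(\chi^i_j-q^i_j)H(X^i_j)$;
- **(iv)** for $j\ge1$: $\ \frac G\ell\big[\frac1N\sum_ir^i_jH(X^i_j)-\int Hf_j\,(\kappa*f_j)\big]$.

Modify $\eta_n$ by multiplying the terms of index $j$ by $1\{\|w_j\|_\infty\le1\}$, and by clipping $q^i_j$ to $[0,1]$ in (iii). Equation (13) remains valid as long as neither modification has taken effect. We bound the second moments of the modified terms.

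Term (i) is a sum over independent coins. By (4) and the size of $Q_0$, its second moment is at most $C\lambda_1^2(\log N)^{-2/d}e^{-c|x|^2}$.

Terms (ii) and (iii) are averages of conditionally independent centered variables, and $|H|\le C\ell\,g_{2s}(x-\cdot)$. By Lemma A.2, their second moments are at most

$$
\frac CN\,\mathbb Eg_{2s}(x-X^1_j)^2\le C\zeta^2e^{-c|x|^2}.
$$

For (iv), put $\phi=H/\ell$ and condition on $\mathcal G_{j-1}$. We may assume $f_j\le C$. The Hoeffding decomposition bounds the variance by

$$
\frac CN\int\Big[\phi^2(\kappa*f_j)^2+\big(\kappa*(|\phi|f_j)\big)^2\Big]f_j+\frac C{N^2}\int\phi^2f_j\,(\kappa^2*f_j)\le\frac CN\|\phi\|_2^2.
$$

Each conditional one-particle density is at most $C\ell^{-d}$. Omitting the diagonal $l=i$ therefore causes a bias of at most $C\zeta^2\|\phi\|_1\le C\|\phi\|_2/\sqrt N$. Finally, $\|\phi\|_2^2/N\le C\zeta^2e^{-c|x|^2}$.

Each derivative in $x$ costs at most a factor $C/\ell$ in these estimates. Hence, for $|\alpha|\le d$,

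$$
\big(\mathbb E|\ell^{|\alpha|}\partial^\alpha\eta_n(x)|^2\big)^{1/2}\le Cn\,\omega\lambda_1e^{-c|x|^2}.
$$

On a cube $Q$ of side $2\ell$, the Sobolev inequality reads $\sup_Q|\eta|^2\le C\sum_{|\alpha|\le d}\ell^{2|\alpha|-d}\int_Q|\partial^\alpha\eta|^2$. Applying it to one cube, and then summing it over a tiling, gives

$$
\mathbb E\sup_{Q_n^+}|\eta_n|\le Cn\,\omega\lambda_1,\qquad \mathbb E\|\eta_n\|_\infty\le Cn\,\omega\lambda_1\ell^{-d/2}. \tag{14}
$$

*Step 4: the signal dominates.* Put $\epsilon_n=\sup_{Q_n^+}|\eta_n|/\psi_n$. By (14), $\mathbb E\sum_{n\le J}\epsilon_n\le C\omega\sum_nn2^{-n}$. By (10), (11) and (14), the following events hold with probability tending to one:

- $\sum_{n\le J}\epsilon_n\le\sqrt\omega$;
- $\max_{n\le J}\|\eta_n\|_\infty\le\lambda$;
- (11) holds with $f=f_n$ at every step $n\le J$ where $\|w_n\|_\infty\le1$.

Fix $K$, and work on these events and on $\{|\Gamma|\le K\}$. We claim that for $1\le n\le J$,

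$$
|w_n-\Gamma\psi_n|\le e_n\psi_n\ \text{ on }Q_n^+,\qquad \|w_n\|_\infty\le C_K'\lambda, \tag{15}
$$

where $e_n=\sum_{j\le n}(\epsilon_j+C_K\lambda)$. Note that $e_J\to0$, since $J\lambda\to0$.

Suppose (15) holds before step $n$. Then $\|w_j\|_\infty\le1$ and $q^i_j=\frac12+o(1)$ for $1\le j<n$, so (13) is valid. On $Q_j^+$ we have $|w_j|\le(K+1)\psi_j\le(K+1)\lambda$. Since $\bar f_j\ge c$ there,

$$
\frac G\ell|w_j\,(\kappa*w_j)|\le C_K\lambda\,\mathcal A_j\psi_j\quad\text{on }Q_j.
$$

Subtract $\Gamma\psi_n$ from (13), and use the positivity of $\mathcal A_j$ and of $H_{n,j}$ on $Q_n^+$. This gives $|w_n-\Gamma\psi_n|\le(e_{n-1}+C_K\lambda+\epsilon_n)\psi_n$ on $Q_n^+$. The global bound follows from (12) and (13). This proves (15).

A particle at $x\in L_J$ computes

$$
\frac{r^i_J-\kappa*\bar f_J(x)}{\kappa*\psi_J(x)}=\Gamma+O(e_J+\Delta/\lambda).
$$

Since $K$ is arbitrary and $\Gamma$ is tight, both conclusions follow. ∎

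### A.7 Broadcasting the Label

Fix drifts $v^1,\dots,v^m$ as in (2), and an accuracy $\delta\in(0,1/2)$. In this section, constants may also depend on $m$ and $\delta$. A *cell* is a cube of the grid $\ell\mathbb Z^d$ contained in $[-1/\delta,1/\delta]^d$.

Let $\mathcal C_J$ consist of the cell containing $L_J$. Let $\mathcal C_{n+1}$ consist of all cells contained in some $3Q$ with $Q\in\mathcal C_n$. We construct sets $L_n\subset\bigcup\mathcal C_n$ and amplitudes $a^\theta_{n,Q}\in[0,\delta]$. They define drifts

$$
v^\theta_n(x)=1_{L_n}(x)\Big[(1-\delta)v^\theta(t_n,x)+\beta\sum_{Q\in\mathcal C_n}a^\theta_{n,Q}1_Q(x)\,\mathbf e\Big],
$$

which are bounded by $\beta$. Let $\rho^\theta_n$ be the density obtained from $\rho^\theta_J=\bar f_J$ by following these drifts.

**Proposition A.8 (Readable labels).** The sets and amplitudes can be chosen so that, for some $c_*>0$ and all $J<n\le S$:

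1. $|L_n\cap Q|\ge(1-\delta)\ell^d$ for every $Q\in\mathcal C_n$.
2. $|\kappa*\rho^\theta_n-\kappa*\rho^{\theta'}_n|\ge c_*\ell$ on $L_n$ whenever $\theta\ne\theta'$.

*Proof.* Suppose $L_n$ has been constructed. We use only that $|L_n\cap Q|\ge c\ell^d$ for $Q\in\mathcal C_n$, which also holds for $n=J$. Lemma A.2 bounds $\rho^\theta_n$ above and below on the cells, whatever amplitudes were chosen earlier. All constants below are therefore independent of $n$.

*Step 1: the effect of one cell.* Put $\nu^\theta_Q=\kappa*(\rho^\theta_n1_{L_n\cap Q})$. Taylor expansion gives, uniformly in space,

$$
\kappa*\rho^\theta_{n+1}=B^\theta+\ell\sum_Qa^\theta_{n,Q}\varphi^\theta_Q+O(\ell^2), \tag{16}
$$

where $B^\theta$ is the value at zero amplitudes and

$$
\varphi^\theta_Q(x)=\frac\beta\ell\int(x_1-y_1)\,g_{h_n}(x-y)\,\nu^\theta_Q(y)\,dy.
$$

These functions satisfy $|\varphi^\theta_Q(x)|\le C\exp(-c\,\mathrm{dist}(x,Q)^2/\ell^2)$.

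Let $\bar y(x)$ be the mean of $y_1$ under the probability density proportional to $g_{h_n}(x-y)\nu^\theta_Q(y)$. Then

$$
\varphi^\theta_Q(x)=\frac\beta\ell\,(g_{h_n}*\nu^\theta_Q)(x)\,\big(x_1-\bar y(x)\big).
$$

On $3Q$ we have $g_{h_n}*\nu^\theta_Q\ge c$. Moreover, $\partial_1\bar y=\mathrm{Var}(y_1)/h_n\le(\ell+2R)^2/(4\ell^2)\le1/2$. So $x_1-\bar y(x)$ increases at rate at least $1/2$ in $x_1$, and

$$
\big|\{x\in3Q:|\varphi^\theta_Q(x)|\le t\}\big|\le Ct\ell^d\qquad(t>0). \tag{17}
$$

*Step 2: separation near one cell.* Take any measurable functions $F^1,\dots,F^m$ and any $A>0$. Draw $a^1,\dots,a^m$ independently and uniformly from $[0,A]$. At a point where $|\varphi^\theta_Q|>t$, the functions $F^\theta+a^\theta\varphi^\theta_Q$ and $F^{\theta'}+a^{\theta'}\varphi^{\theta'}_Q$ are within $t^2A$ of each other with probability at most $2t$.

Fix $t$ small in terms of $m$ and $\delta$. By (17) and Fubini's theorem, some choice of amplitudes separates all pairs by $t^2A$ on $3Q$, outside a set of measure $\delta\ell^d$.

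*Step 3: all cells at once.* Color the cells by their coordinates modulo an integer $P$, using colors $1,\dots,P^d$. By Gaussian decay, we can fix $P$ large and $q\in(0,1)$ small so that, on every $3Q$,

$$
\sum_{Q'\ne Q\text{ of the same color}}|\varphi^\theta_{Q'}|\le\frac{t^2}8,\qquad q\sum_{Q'}|\varphi^\theta_{Q'}|\le\frac{t^2}8.
$$

Treat the colors in order. For each cell of color $i$, apply Step 2 with $A=\delta q^i$. Take $F^\theta$ to be $B^\theta/\ell$ plus the contributions of the earlier colors.

Other cells of color $i$ change each function by at most $t^2A/8$ on $3Q$, and so do all later colors together. A separation of $t^2A/2$ therefore survives. By (16), all pairs are separated by $c_*\ell$, where $c_*=t^2\delta q^{P^d}/4$, on each $3Q$ outside a set of measure $\delta\ell^d$.

Let $L_{n+1}$ be the set of points of $\bigcup\mathcal C_{n+1}$ where this separation holds. Both conclusions follow. ∎

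### A.8 Proof of Theorem 4.1

First let $\mathsf P=\sum_{\theta\le m}\pi_\theta\delta_{\mu^\theta}$, where $\pi_\theta>0$ and $\mu^\theta$ is the final law of (2) with drift $v^\theta$. Partition $\mathbb R$ into intervals of Gaussian masses $\pi_\theta$. Let $\Theta$ be the index of the interval containing $\Gamma$. Then $\mathbb P(\Theta=\theta)\to\pi_\theta$.

**The sampler.** Before step $J$, use the firing rules of Proposition A.7. At a step $n\ge J$, a particle outside $L_n$ has drift zero. A particle at $x\in L_n$ selects a label $\theta$ and takes the drift $v^\theta_n(x)$.

At step $J$, it selects the interval containing its estimate of $\Gamma$. At later steps, it selects the label minimizing $|r^i_n-\kappa*\rho^\theta_n(x)|$.

**All particles select $\Theta$.** At step $J$, this holds with probability tending to one by Proposition A.7, because the Gaussian law has no atoms.

Compare the sampler with an ideal system that has the same noise and uses $v^\Theta_n$ at every step $n\ge J$. Given $\mathcal G_{J-1}$, the ideal particles are independent. By Lemma A.2(3), their average density differs from $\rho^\Theta_n$ by at most $C\|f_J-\bar f_J\|_\infty$, which is $o(\ell)$ in probability.

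Apply (11) and a union bound over the steps. With probability tending to one, every ideal reading is within $c_*\ell/3$ of $\kappa*\rho^\Theta_n(X^i_n)$. On this event, Proposition A.8 and induction show that the sampler coincides with the ideal system. Conditional independence and tightness now give $d_{\rm BL}(\hat\mu_S,\rho^\Theta_S)\to0$ in probability.

**The shapes are correct.** After $J+O(1/(\delta\ell))$ steps, which take time $o(1)$, the family $\mathcal C_n$ contains every cell. From then on, Lemma A.2(1) and Proposition A.8(1) give $\int_{L_n^c}\rho^\theta_n\le C\delta$. Here $C$ is independent of $\delta$ and $m$. On $L_n$ we have $|v^\theta_n-v^\theta(t_n,\cdot)|\le2\beta\delta$.

By the chain rule, the relative entropy of $\rho^\theta_S$ with respect to the final law of the Euler scheme for $v^\theta$ is at most $C\delta+o(1)$. That law converges weakly to $\mu^\theta$. Pinsker's inequality yields

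$$
\limsup_{N\to\infty}\mathbb E\,d_{\rm BL}(\hat\mu_S,\mu^\Theta)\le C\sqrt\delta.
$$

**Removing the marks.** Fix $N$ and a step $n<J$. Replace $U^i_n$ by the fractional part of $\tau\,\mathbf e\cdot X^i_n$, which is locally observable.

Under the law of $\mathbf X_n$ in the marked sampler, the Riemann–Lebesgue lemma applies as $\tau\to\infty$. It shows that the positions and new marks converge jointly in law to the positions with independent uniform marks. The firing rules are almost everywhere continuous in positions and marks. The joint density after the step therefore converges pointwise, and hence in $L^1$ by Scheffé's lemma.

Choose $\tau$ so that each of these $J$ errors is at most $1/N$. Markov kernels contract total variation, so the final law changes by at most $J/N$. The resulting sampler satisfies Definition 2.1.

Finally, the finitely supported measures considered above are weakly dense among probability measures on $\mathcal M$. A diagonal argument over them, with $\delta\to0$, completes the proof. ∎

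### A.9 Proof of Proposition 6.1

Given $\Theta=\pm1$, the data particles at step $n$ are independent with density $\rho^\pm_n=g_{1+t_n}(\cdot\mp\beta t_n\mathbf e)$. For a particle at $x$ with reading $r$, take

$$
b_n=\beta\,\mathrm{sgn}\big(|r-\rho^-_n(x)|-|r-\rho^+_n(x)|\big)\,\mathbf e.
$$

Under the data process, $r-\rho^\Theta_n(x)$ has conditional variance $O(1/k)$ and bias $O(R+1/N)$, uniformly in $n$ and $x$. For fixed $\delta>0$, the gap $|\rho^+_n(x)-\rho^-_n(x)|$ is bounded below when $t_n\ge\delta$, $|x_1|\ge\delta$ and $|x|\le1/\delta$. This region contributes $o(1)$ to the loss, and its complement contributes $O(\delta)+o(1)$. Hence $\mathcal J(b)\to0$.

The law of the sampler is invariant under the reflection $x\mapsto-x$ of the whole cloud. So $\hat\mu_S\{x_1>0\}$ has mean $1/2$. The half-space is a union of histogram cells, so by Theorem 3.1 this fraction converges to $1/2$ in probability.

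Under either component of $P_N$, the same fraction is an average of independent indicators whose mean differs from $1/2$ by a constant. By Hoeffding's inequality, there is an event $A$ with $\nu_N(A)\to1$ and $P_N(A)\le e^{-cN}$. The data-processing inequality gives

$$
\mathrm{KL}(\nu_N\|P_N)\ge\nu_N(A)\log\frac1{P_N(A)}-\log2\ge(c-o(1))N.\qquad∎
$$
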